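# The Limits of Bandwidth Selection for Estimating Toeplitz Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Ren and Zhou showed that banding with a deterministic bandwidth can miss the spectral-norm minimax rate for Gaussian time series with a $\beta$-Hölder spectral density. We determine the size of this loss and how much of it a data-driven bandwidth can recover. For a stationary Gaussian field on a cube in $\mathbb Z^d$, $d\ge2$, banding by Euclidean distance with the best deterministic bandwidth loses $(d-1)/2$ derivatives. The best data-driven bandwidth loses exactly $d(d-1)/(2d+2)$, and an oracle that sees the true matrix does no better. For time series the loss is logarithmic however the bandwidth is chosen. There we find the exact asymptotic risks: the best selection rule divides the maximum risk by $4^{1/(2\beta+1)}$. The results hold for any bounded number of replicates, and more generally under explicit growth conditions. The proofs also give the sharp Hölder exponent for spherical Fourier sums to have a uniformly convergent subsequence.

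**Keywords:** Banding, bandwidth selection, Lebesgue constant, lower bound, random field, spectral norm, Toeplitz covariance matrix.

**AMS Subject Classification:** Primary 62H12; secondary 62M15, 42B08.

## 1 Introduction

A stationary covariance is commonly estimated by keeping the sample autocovariances up to some distance and shrinking or discarding the rest. In practice that distance is chosen from the data. Wu and Pourahmadi (2009) and McMurry and Politis (2010) study such procedures for time series, and Politis and Romano (1996) study flat-top windows for random fields.

Cai, Ren and Zhou (2013), henceforth CRZ, found the spectral-norm minimax rate for $n$ Gaussian series of length $p$ with a $\beta$-Hölder spectral density. A trapezoidal taper attains it. They also proved that banding does not, under a growth condition that forces $\beta>3/4$. Their unfavorable density is built after the bandwidth has been fixed, so a rule that looks at the data might avoid it. This paper determines how much such a rule can gain, in every dimension.

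We observe independent centered Gaussian fields $X_1,\dots,X_n$ on $\{1,\dots,p\}^d$ with covariance
$$\Sigma=\Sigma(f)=(\sigma_{t-t'})_{t,t'},\qquad f(x)=\sum_{m\in\mathbb Z^d}\sigma_me^{im\cdot x},\quad x\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d.$$
The usual factor $(2\pi)^{-d}$ is omitted from $f$. Write $\beta=\gamma+\alpha$, with $\gamma\ge0$ an integer and $0<\alpha\le1$. The class $\mathcal F_\beta=\mathcal F_\beta(M_0,M)$ consists of the even $f$ with $0\le f\le M_0$ whose derivatives of order $\gamma$ are $\alpha$-Hölder with constant $M$.

Put $N=np^d$ and $N_m=n\prod_j(p-|m_j|)$. The estimators under study are
$$\hat\Sigma_k=\big(w(|t-t'|/k)\,\tilde\sigma_{t-t'}\big)_{t,t'},\qquad \tilde\sigma_m=\frac1{N_m}\sum_{l=1}^n\sum_{t-t'=m}X_{l,t}X_{l,t'},$$
where $|\cdot|$ is Euclidean length and $k>0$. The *window* $w$ equals one near zero and vanishes on $(1,\infty)$. It is left-continuous and piecewise $C^\infty$, with a finite nonempty set of breakpoints. Let $\nu\ge0$ be the lowest order of a derivative of $w$ that jumps, and set
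$$a=\frac{d-1}2-\nu,\qquad a_*=\frac d{d+1}\,a .$$
Banding is $w=1_{[0,1]}$, with $\nu=0$. The trapezoid of CRZ has $\nu=1$.

With $\|\cdot\|$ the spectral norm, we compare three risks:
$$R^{\rm fix}=\inf_k\sup_{\mathcal F_\beta}\mathbb E\|\hat\Sigma_k-\Sigma\|^2,\quad R^{\rm data}=\inf_{\hat k}\sup_{\mathcal F_\beta}\mathbb E\|\hat\Sigma_{\hat k}-\Sigma\|^2,\quad R^{\rm or}=\sup_{\mathcal F_\beta}\mathbb E\inf_k\|\hat\Sigma_k-\Sigma\|^2 .$$
Here $\hat k$ is any statistic, and it may depend on the class. Clearly $R^{\rm or}\le R^{\rm data}\le R^{\rm fix}$. Throughout, $p\to\infty$ with $d,w,\beta,M_0,M$ fixed. Let
$$r_N(s)=(\log N/N)^{2s/(2s+d)}.$$
The minimax rate over all estimators is $r_N(\beta)$ when $n=O(p^{2\beta}\log p)$; see Proposition 1.

**Theorem 1.** *(i) Let $a>0$, $s=(\beta-a)_+$ and $s_*=(\beta-a_*)_+$. Then*
$$R^{\rm fix}\asymp r_N(s)\quad\text{if } n=O(p^{2s}\log p),$$
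$$R^{\rm data}\asymp R^{\rm or}\asymp r_N(s_*)\quad\text{if } n=O(p^{2s_*}\log p).$$
*(ii) Let $a=0$ and $n=O(p^{2\beta}/\log p)$. Then*
$$R^{\rm fix}\asymp R^{\rm data}\asymp R^{\rm or}\asymp r_N(\beta)(\log N)^{2d/(2\beta+d)} .$$

A data-driven bandwidth is normally expected at best to match the bandwidth tuned to the class. Here it can beat that bandwidth by a power of $N$ in maximum risk. For one planar field with $\beta=1$, the exponent of $\log N/N$ is:

| Procedure | Exponent |
|---|---|
| Banding, best deterministic bandwidth | $1/3$ |
| Banding, best data-driven or oracle bandwidth | $2/5$ |
| Minimax estimator | $1/2$ |

For one planar field with $1/3<\beta\le1/2$, banding is uniformly consistent with a suitable data-driven bandwidth and with no deterministic one. For $\beta\le1/3$, no rule makes it uniformly consistent. In dimension one the same mechanism changes the constant, which Theorem 4 computes.

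Among related statistical results, Kabanava and Rauhut (2017) give upper bounds for fixed Toeplitz masks, and Klockmann and Krivobokova (2024) construct another rate-optimal estimator. Romero and Speckbacher (2021) give spectral-norm bounds for fields with twice differentiable spectra. For a class of non-Toeplitz bandable matrices, Xiao and Bunea (2014) show that banding is rate optimal. Data-driven banding and tapering, including Toeplitz versions, are proposed in arXiv:2612.19313.

In harmonic analysis, the critical order $(d-1)/2$ goes back to Bochner (1936). The growth of Lebesgue constants at a fixed radius, which governs $R^{\rm fix}$, is classical; see Liflyand (2006). On the circle, Men'shov (1944) constructed a continuous function with no uniformly convergent subsequence of partial sums. Oskolkov (1972) showed that the logarithmic loss on Hölder classes can persist along all subsequences. To our knowledge the exponent $a_*$, the resulting risk bounds and the constants of Theorem 4 are new.

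Sections 2 and 3 present the upper and lower bounds. Section 4 treats exact constants for time series, and Section 5 discusses the scope of the results. Sections 6 and 7 contain the proofs.

## 2 Methodology and Upper Bounds under the Spectral Norm

We first record the benchmark, which for $d=1$ and the trapezoid is the theorem of CRZ.

**Proposition 1.** *If $n=O(p^{2\beta}\log p)$, the minimax risk over $\mathcal F_\beta$ is of order $r_N(\beta)$. Any window with $a<0$ attains it when $k$ is a small constant multiple of $(N/\log N)^{1/(2\beta+d)}$.*

Together with Theorem 1, this shows that for bounded $n$ the radial trapezoid is rate optimal exactly when $d\le2$.

Let $\hat\Sigma^\circ$ be an estimator from Proposition 1, and let $\hat k$ minimize $\|\hat\Sigma_k-\hat\Sigma^\circ\|$ over $k\in\{1,\dots,p\}$. The triangle inequality gives
$$\|\hat\Sigma_{\hat k}-\Sigma\|\le\min_{k\in\{1,\dots,p\}}\|\hat\Sigma_k-\Sigma\|+2\|\hat\Sigma^\circ-\Sigma\|.\tag{1}$$
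It therefore suffices to find a good bandwidth for each $f$ separately.

For a function $g$ with Fourier coefficients $g_m$, write
$$T_k^\zeta g=\sum_m\zeta(|m|/k)g_me^{im\cdot x},\qquad W_k=T_k^w .$$
Then $\mathbb E\hat\Sigma_k=\Sigma(W_kf)$, and $\|\Sigma(g)\|\le\|g\|_\infty$. For $t\ge1$, let $\Lambda(t)$ equal $t^a$, $\log(et)$ or $1$ according as $a>0$, $a=0$ or $a<0$. Put
$$\Lambda_*(t)=\Lambda\big(t^{d/(d+1)}\big).$$

**Theorem 2.** *For $f\in\mathcal F_\beta$ and $K\ge1$,*
$$\|W_Kf-f\|_\infty\le CK^{-\beta}\Lambda(K),\qquad \min_{k\in\mathbb Z\cap[K,2K]}\|W_kf-f\|_\infty\le CK^{-\beta}\Lambda_*(K).$$

The gain comes from Parseval's identity. Some thin shell of lags carries little of $\sum\sigma_m^2$, and cutting there is nearly as good as tapering across the shell.

## 3 Lower Bounds under the Spectral Norm

A radial wave on a ball of radius $\ell$ in $\mathbb T^d$ defeats all bandwidths in an interval of length about $1/\ell$. To defeat every $k\in[K,2K]$ we need about $K\ell$ such waves. They fit disjointly in the torus if $K\ell^{d+1}$ is small. This count leads to $\Lambda_*$ and shows that Theorem 2 is sharp.

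**Theorem 3.** *Let $a\ge0$. For all large $K$ there are $f_1,f_2\in\mathcal F_\beta$ with*
$$\|W_Kf_1-f_1\|_\infty\ge cK^{-\beta}\Lambda(K),\qquad \inf_{K\le k\le2K}\|W_kf_2-f_2\|_\infty\ge cK^{-\beta}\Lambda_*(K).$$

Let $S_kg=\sum_{|m|\le k}g_me^{im\cdot x}$.

**Corollary 1.** *Let $d\ge2$. Every $\beta$-Hölder function $g$ on $\mathbb T^d$ is the uniform limit of some sequence of its spherical sums $S_{k_i}g$ if and only if $\beta>d(d-1)/(2d+2)$.*

The statistical lower bound must also exclude large bandwidths. CRZ used an extreme value theorem for this purpose. We use a change of measure, which handles all large $k$ at once and needs neither white noise nor their growth condition.

## 4 Exact Constants for Time Series

Let $d=1$ and $w=1_{[0,1]}$. Put
$$\lambda=\frac{\log N}{2\beta+1},\qquad K=(N\lambda)^{1/(2\beta+1)},\qquad \varepsilon_N=K^{-\beta}\lambda=\sqrt{K\lambda/N},$$
and
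$$B=\frac{2M}{\pi^2}\int_0^{\pi/2}(2t)^\alpha\sin t\,dt .$$
This is Nikol'skii's (1945) constant in the worst-case error of a Fourier partial sum. For $b>0$ define
$$\mathcal C(b)=\frac{2\beta+1}{\beta+1}\left\{b\Big(\frac{(\beta+1)M_0^2}{\beta}\Big)^{\beta}\right\}^{1/(2\beta+1)}.$$

**Theorem 4.** *For banding with $d=1$, any $\beta>0$ and $n=o(p^{2\beta}/\log p)$,*
$$R^{\rm fix}\sim\mathcal C(B)^2\varepsilon_N^2,\qquad R^{\rm data}\sim R^{\rm or}\sim\mathcal C(B/2)^2\varepsilon_N^2 .$$
*In particular, $R^{\rm fix}/R^{\rm data}\to4^{1/(2\beta+1)}$.*

The least favorable density does not maximize the bias. It spreads a smaller bias over $K^{\beta/(\beta+1)+o(1)}$ frequencies for each bandwidth, so that the noise is also large at one of them.

## 5 Discussions

The rule in (1) uses a pilot that is better than the estimator it selects. Its role is to show that the oracle bound is attainable. The practical conclusion is that tuning cannot replace a sufficiently smooth window. We do not know whether cross-validation attains the exponent $a_*$.

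The polynomial losses concern Euclidean windows and the full Hölder class. Cubes have Lebesgue constants of order $\log^dk$. Under the decay condition $|\sigma_m|\le M(1+|m|)^{-\beta-d}$, every window has bias $O(k^{-\beta})$. Our unfavorable fields for data-driven banding are not isotropic. The isotropic subclass, and data-driven choice among ellipsoids, remain open.

## 6 Proofs of Main Theorems

Constants $c,C>0$ may change from line to line. The norm $\|\cdot\|_2$ on $\mathbb T^d$ uses normalized measure. We use three standard facts.

- Each $f\in\mathcal F_\beta$ is uniformly within $Cq^{-\beta}$ of a trigonometric polynomial of degree at most $q$ (Jackson).
- A polynomial $g$ of degree $q$ has gradient at most $Cq\|g\|_\infty$ and $\beta$-Hölder constant at most $Cq^\beta\|g\|_\infty$ (Bernstein).
- If $\zeta$ is a *smooth cutoff*, meaning $C^\infty$, compactly supported and constant near zero, then $T_k^\zeta$ is bounded on $L^\infty$ uniformly in $k$.

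### 6.1 Proof of Theorem 2

Let $\tau_j$ be the breakpoints of $w$, and let $\Phi(y)=(2\pi)^{-d}\int_{\mathbb R^d}w(|\xi|)e^{i\xi\cdot y}d\xi$. Fix a smooth radial $\eta$ that equals one for $|y|\le1$ and zero for $|y|\ge2$. For $1\le u\le k$, define
$$\delta_m=\min_j\big||m|-k\tau_j\big|,\qquad \mathcal E_{k,u}(g)^2=\sum_m(1+\delta_m/u)^{-4}|g_m|^2 .$$

**Lemma 1.** *There are constants $\vartheta$ and $c_j$, with $c_j\ne0$ exactly when $w^{(\nu)}$ jumps at $\tau_j$, such that*
$$\Phi(y)=|y|^{a-d}\Big\{\sum_jc_j\cos(\tau_j|y|-\vartheta)+O(1/|y|)\Big\},\qquad|y|\ge1.\tag{2}$$
*For continuous periodic $g$ and every $x$,*
$$\Big|W_kg(x)-\int_{\mathbb R^d}k^d\Phi(ky)\eta(uy)g(x-y)\,dy\Big|\le C(k/u)^au^{d/2}\mathcal E_{k,u}(g).\tag{3}$$
*Both statements remain true if $w$ equals zero, instead of one, near the origin.*

By (2), the integral in (3) is at most $C\Lambda(k/u)\|g\|_\infty$ in absolute value. Subtract from $f$ a Jackson polynomial of degree $cK$, which $W_k$ reproduces for all $k\ge K$. The remainder $g$ satisfies $\|g\|_\infty\le CK^{-\beta}$ and $W_kf-f=W_kg-g$.

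Taking $u=1$ and using $\mathcal E_{k,u}(g)\le\|g\|_2$ gives the first bound.

For the second, take $u=K^{1/(d+1)}$. For each $m$, the sum of $(1+\delta_m/u)^{-4}$ over integers $k$ is at most $Cu$. Hence some integer $k\in[K,2K]$ has
$$u^d\mathcal E_{k,u}(g)^2\le C(u^{d+1}/K)\|g\|_2^2=C\|g\|_2^2 .$$
Now apply (3). ∎

### 6.2 Proofs of Theorem 3 and Corollary 1

Let $\tau$ be a breakpoint at which $w^{(\nu)}$ jumps. Choose a smooth cutoff $\chi$ that equals one near $\tau$, with support inside $(0.9\tau,1.1\tau)$ and containing no other breakpoint.

**Lemma 2.** *Let $a\ge0$ and let $K$ be large. Each of the following holds for some real even polynomial $G$ with $\|G\|_\infty\le1$ and spectrum in $0.6\tau K\le|m|\le3.5\tau K$.*

*(a) $\|T_K^\chi(W_KG-G)\|_\infty\ge c\Lambda(K)$.*

*(b) $\|T_k^\chi(W_kG-G)\|_\infty\ge c\Lambda_*(K)$ for all $k\in[K,2K]$, and $m_1$ has a prescribed parity throughout the spectrum of $G$.*

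Theorem 3 follows by taking $f=M_0/2+cK^{-\beta}G$.

We next combine scales. Let $G_i$, $i\ge i_0$, be given by (b) with $K=2^i$ and the parity of $i$. For large $I$, set
$$\Psi_I=\sum_{i=i_0}^IG_i/\Lambda_*(2^i).$$
We claim that each $0<k\le2^{I+1}$ admits $k'\le\max(k,C)$ with
$$\|T_{k'}^\chi(W_k\Psi_I-\Psi_I)\|_\infty\ge c.\tag{4}$$

Suppose $2^i\le k\le2^{i+1}$ with $i_0\le i\le I$, and take $k'=k$. Projection on the frequencies with $m_1\equiv i\pmod 2$ is a contraction on $L^\infty$. Among the terms of that parity, only $G_i$ has spectrum meeting the support of $\chi(|\cdot|/k)$. So (4) follows from (b).

If $k<2^{i_0}$, take $k'=2^{i_1}$ with $i_1$ fixed and $0.9\tau k'>2^{i_0}$. The same projection leaves $-T_{k'}^\chi G_{i_1}/\Lambda_*(k')$, which is a fixed nonzero function by (b). This proves (4).

If $a>0$, then $a_*$ is not an integer. Otherwise $d+1$ would divide $d-1-2\nu$, which lies strictly between $0$ and $d$. Bernstein's inverse approximation theorem therefore shows that $\Psi_I$ has bounded $a_*$-Hölder norm, uniformly in $I\le\infty$.

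For banding, $\Psi_\infty$ and (4) prove necessity in Corollary 1. Sufficiency follows from Theorem 2, whose proof used only smoothness. ∎

### 6.3 Proofs of Proposition 1 and Theorem 1

Let $\hat f_k=\sum_{|m|_\infty<p}w(|m|/k)\tilde\sigma_me^{im\cdot x}$, and put
$$Z_k(x)=\sum_{|m|\le k}(\tilde\sigma_m-\sigma_m)e^{im\cdot x},\qquad\Xi_K=\max_{k\le K}\|Z_k\|_\infty .$$
Summation by parts gives $\|\hat f_k-W_kf\|_\infty\le C\Xi_K$ for all $k\le K\le p/2$.

For real even weights $v_m$ we can write $\sum v_m\tilde\sigma_m=\xi^TQ\xi$, where $\xi\sim N(0,I_N)$ and $Q=I_n\otimes\Sigma^{1/2}(v_{t-t'}/N_{t-t'})\Sigma^{1/2}$. This matrix satisfies
$$\|Q\|\le\|f\|_\infty\sum\frac{|v_m|}{N_m},\qquad(\min f)^2\sum\frac{v_m^2}{N_m}\le\|Q\|_F^2\le\|f\|_\infty^2\sum\frac{v_m^2}{N_m}.\tag{5}$$
Diagonalizing $Q$ shows that, for $|z|\,\|Q\|\le1/4$,
$$\log\mathbb Ee^{z(\xi^TQ\xi-\operatorname{tr}Q)}=z^2\|Q\|_F^2\{1+O(|z|\,\|Q\|)\}.\tag{6}$$

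**Lemma 3.** *If $g$ has spectrum in $|m|_\infty\le q$, with $q$ an integer, then $\|\Sigma(g)\|\ge(1-2dq/p)\|g\|_\infty$. For any continuous $g$, smooth cutoff $\zeta$ and $k\le c_\zeta p$, we have $\|T_k^\zeta g\|_\infty\le C_\zeta\|\Sigma(g)\|$.*

**Lemma 4.** *If $f\in\mathcal F_\beta$, $1\le K\le p/2$ and $K^d\log N\le N$, then $\mathbb E\Xi_K^2\le CK^d\log N/N$.*

**Lemma 5.** *Let $M_0/4\le f\le M_0$, $q\to\infty$ and $q^d\log q\le N$. Put $h=c(q^d\log q/N)^{1/2}$, with $c=c(d,M_0)$ small. There are real even polynomials $h_y$, indexed by finitely many points $y$, with spectrum in $|m|_\infty\le q$ and*
$$\|h_y\|_\infty\le h,\qquad h_y(y)\ge h/2 .$$
*The total variation distance between $\mathbb P_f$ and the average of the $\mathbb P_{f+h_y}$ tends to zero, uniformly in $f$.*

*Proof of Proposition 1.* Theorem 2 and Lemma 4 give the upper bound. For the lower bound, use Lemma 5 with $f=M_0/2$ and $q$ a small multiple of $(N/\log N)^{1/(2\beta+d)}$. Then $f+h_y\in\mathcal F_\beta$, and $\|\Sigma(h_y)\|\ge h/4$ by Lemma 3. Le Cam's testing argument gives risk at least $ch^2\asymp r_N(\beta)$. ∎

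*Large bandwidths.* Let $K\to\infty$, $K\le cp$ and $K^d\log K\le N$. We show that, uniformly over $M_0/4\le f\le M_0$,
$$\mathbb P_f\Big\{\inf_{k\ge K}\|\hat\Sigma_k-\Sigma\|\ge c\sqrt{K^d\log K/N}\Big\}\to1,\tag{7}$$
where $c$ depends only on $d,w,M_0$.

Choose a smooth cutoff $\zeta$ that equals one near zero and is supported in an initial interval on which $w=1$. The function $Z=T_K^\zeta(\hat f_k-f)$ is the same for all $k\ge K$. By Lemma 3, $\|Z\|_\infty\le C\|\hat\Sigma_k-\Sigma(f)\|$.

Apply Lemma 5 with $q\asymp K$ small enough that $T_K^\zeta h_y=h_y$. Under $\mathbb P_{f+h_y}$, the variable $Z(y)$ has mean at least $h/2$. By (5), its variance is $O(K^d/N)=o(h^2)$. Thus $\|Z\|_\infty\ge h/4$ with probability tending to one under the mixture, and hence under $\mathbb P_f$. This proves (7). The densities $f+h_y$ need not belong to $\mathcal F_\beta$.

*Proof of Theorem 1.* Let $(L,\bar s)$ be $(\Lambda,s)$ for $R^{\rm fix}$ and $(\Lambda_*,s_*)$ for the other two risks, with $\bar s=\beta$ when $a=0$. Define
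$$k_*=\begin{cases}(N/\log N)^{1/(2\bar s+d)},&a>0,\\(N\log N)^{1/(2\beta+d)},&a=0,\end{cases}\qquad\varepsilon^2=\frac{k_*^d\log N}N .$$
The asserted rate is $\varepsilon^2$, and the assumptions give $k_*=O(p)$. If $\bar s>0$, then $k_*^{-\beta}L(k_*)\asymp\varepsilon$. If $\bar s=0$, then $\varepsilon=1$. Put $K=\kappa k_*$, with $\kappa$ a small constant.

For $\bar s>0$, the upper bounds follow from Theorem 2, Lemma 4, Proposition 1 and (1). For $\bar s=0$, use $k=1$.

For the lower bound on $R^{\rm fix}$, bandwidths $k\ge K$ are covered by (7). For $C\le k\le K$, take $f=M_0/2+ck^{-\beta}G$, with $G$ from Lemma 2(a) at scale $k$. Jensen's inequality and Lemma 3 give
$$\mathbb E\|\hat\Sigma_k-\Sigma\|\ge ck^{-\beta}\Lambda(k)\ge c\varepsilon .$$
For $k<C$, take $f=M_0/2+c\cos(m\cdot x)$ with a fixed $|m|>C$.

For the lower bound on $R^{\rm or}$, take the single density
$$f=M_0/2+c_0\varepsilon\Psi_I,\qquad I=\lfloor\log_2k_*\rfloor .$$
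It belongs to $\mathcal F_\beta$ and exceeds $M_0/4$ when $c_0$ is small. For $\beta>a_*$ this holds because $\varepsilon\sum_{i=i_0}^I2^{i\beta}/\Lambda_*(2^i)\le C$. For $\beta\le a_*$ it follows from Section 6.2. By (4) and Lemma 3,
$$\inf_{k\le K}\|\hat\Sigma_k-\Sigma\|\ge c\varepsilon-C\Xi_K,$$
with constants independent of $\kappa$. Lemma 4 gives $\mathbb E\Xi_K^2\le C\kappa^d\varepsilon^2$. For small $\kappa$, the right side therefore exceeds $c\varepsilon/2$ with probability at least $1/2$. Combining this with (7) gives $R^{\rm or}\ge c\varepsilon^2$. ∎

### 6.4 Proof of Theorem 4

Here $K,\lambda,\varepsilon_N$ are as in Section 4, so $K=o(p)$ and $\log K\sim\lambda$. Bandwidths may be taken to be integers. Put $\iota=1$ for $R^{\rm fix}$ and $\iota=2$ for the other risks. Let $b=B/\iota$ and $\mu=\beta/(\beta+1)$. Differentiation gives
$$\mathcal C(b)=\min_{t>0}\{bt^{-\beta}+M_0^2t^{\beta+1}/b\}=\min_{t>0}\{(1-\mu)bt^{-\beta}+2M_0\sqrt{\mu t}\}.\tag{8}$$

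**Lemma 6.** *Fix $0<\delta<1$. For $f\in\mathcal F_\beta$ and a large integer $k_1$, put $D_k=k_1^\beta|S_kf-f|/B$. Then*
$$\int_{\mathbb T}e^{(1-\delta)D_{k_1}}\le C_\delta,\qquad\sum_{k=k_1}^{2k_1}\int_{\mathbb T}e^{2(1-\delta)D_k}\le C_\delta k_1\log k_1 .$$

**Lemma 7.** *Let $\|f-M_0\|_\infty\to0$ and $k\asymp K$. Let $Y\subset[\pi/4,3\pi/4]$ be a $1/K$-separated set of size $K^{\mu+o(1)}$. For fixed $0<\delta<1$,*
$$\mathbb P\Big\{\max_{y\in Y}Z_k(y)\le2M_0\sqrt{(1-\delta)\mu k\lambda/N}\Big\}=O(K^{-2}).$$

*Upper bound.* Let $t$ minimize the first expression in (8). Put $k_1=\lceil tK\rceil$ and $z=(1-\delta)k_1^\beta/b$. By Lemma 6, some $k\in[k_1,(1+\delta)k_1]$ has $\int e^{z|S_kf-f|}\le C\lambda$. When $\iota=1$ we take $k=k_1$, which does not depend on $f$.

Let $\mathcal X$ be a uniform grid of $\lceil K\lambda\rceil$ points. The inequalities of Jackson and Bernstein give
$$\|\hat f_k-f\|_\infty\le(1+o(1))\max_{\mathcal X}|\hat f_k-f|+O(K^{-\beta}).$$
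Together with Theorem 2, they also show that $S_kf-f$ varies by $O(K^{-\beta})$ on each cell. Hence
$$\sum_{x\in\mathcal X}e^{z|S_kf(x)-f(x)|}\le e^{(1+o(1))\lambda}.\tag{9}$$

If $|\sin x|\ge\lambda/K$, then $\sum_{|m|\le k}\cos^2(mx)/N_m\sim k/N$. Since $zk/N\to0$, (5) and (6) give
$$\log\mathbb Ee^{\pm zZ_k(x)}\le(1+o(1))z^2M_0^2k/N .$$
By (9) and Markov's inequality, the maximum of $|\hat f_k-f|$ over these grid points exceeds
$$(1+o(1))\{\lambda/z+zM_0^2k/N\}\le(1+C\delta)\,\mathcal C(b)\varepsilon_N$$
by an amount whose $L^2$ norm is $O(1/z)=o(\varepsilon_N)$.

There are $O(\lambda^2)$ other grid points. On them the bias is at most $(1+o(1))\lambda/z$ by (9), and the maximal noise is $o(\varepsilon_N)$ in $L^2$ by (6). The pilot error in (1) is also $o(\varepsilon_N)$. Letting $\delta\downarrow0$ proves the upper bounds.

*Lower bound.* The function
$$t\mapsto\tfrac M2\operatorname{sgn}(v)|2v|^\alpha,\qquad v=\arcsin(\sin t),$$
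is $\alpha$-Hölder with constant $M$, by concavity. Its first harmonic is $\pi B\sin t$. Integrate it $\gamma$ times and translate. This gives a periodic $\varphi$ with $\beta$-Hölder constant $M$ and first harmonic $\pi B\sin t$.

Fix a large $T$ and set
$$\theta=(1-\mu)/\iota,\qquad\ell=K^{\theta-1},\qquad\rho_0=\lceil K\lambda^{-2/\beta}\rceil,\qquad\ell_1=\lambda/\rho_0 .$$
Let $0\le\psi\le1$ be supported in $[\ell_1,\ell]$, equal one on $[2\ell_1,\ell/2]$, and satisfy $|\psi^{(j)}(y)|\le C_jy^{-j}$. For $\rho\ge\rho_0$, put
$$g_\rho(y)=\rho^{-\beta}\psi(|y|)\varphi(\rho|y|).$$
If $|k-\rho|\le1/\ell$, the formula for the Dirichlet kernel gives
$$S_kg_\rho(0)-g_\rho(0)=\frac2\pi\rho^{-\beta}\Big\{\int\psi(y)\varphi(\rho y)\frac{\sin\rho y}y\,dy+O(1)\Big\}=(\theta+o(1))Bk^{-\beta}\lambda .\tag{10}$$
The last step replaces $\varphi(t)\sin t$ by its mean $\pi B/2$ and integrates the remainder by parts.

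Place centers in $[\pi/4,3\pi/4]$ at spacing $\ell\lambda^4$, and assign a value of $\rho$ to each as follows.

- If $\iota=2$, distribute the values $\rho_0+j/\ell\le TK$, $j\ge0$, evenly among the centers.
- If $\iota=1$, the bandwidth $k$ is given. Use $\rho=k$ at every center if $\rho_0\le k\le TK$, and $\rho=\rho_0$ otherwise.

Each value receives $K^{1-\iota\theta+o(1)}=K^{\mu+o(1)}$ centers. Let $G$ be the sum of the translated $g_\rho$ and their reflections in zero.

Since $\rho\ell_1\ge\lambda$, Leibniz's rule gives each half of $g_\rho$ a Hölder constant at most $M+o(1)$. Different halves are at least $2\ell_1$ apart, and their $\gamma$-th derivatives are $O(\rho_0^{-\alpha})=o(\ell_1^\alpha)$. So $G$ has Hölder constant at most $M+o(1)$, and
$$f=M_0-C\rho_0^{-\beta}+(1-\delta)G+c\delta\rho_0^{-\beta}\cos(\rho_0x)$$
belongs to $\mathcal F_\beta$ and tends uniformly to $M_0$.

At any center, the other waves contribute at most $C\rho_0^{-\beta}\lambda^{-4}\log K=o(\varepsilon_N)$ to $S_kf$. This uses only the bound $C/|y|$ on the Dirichlet kernel. For $k\le TK$, Lemma 3 and Jackson's inequality give
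$$\|\hat\Sigma_k-\Sigma\|\ge(1-o(1))\|\hat f_k-f\|_\infty-O(K^{-\beta}).$$
We now bound the error in four ranges. When $\iota=2$, each bound holds simultaneously over its range.

1. For $k<\rho_0$, the entry $\sigma_{\rho_0}$ is estimated by zero. Since $\|G\|_1\le C\rho_0^{-\beta}\lambda^{-4}$, this entry is at least $c\delta\rho_0^{-\beta}\gg\varepsilon_N$.
2. For $\rho_0\le k<K/T$, (10) gives error at least $cT^\beta\varepsilon_N-\Xi_K$. By Lemma 4, this exceeds $cT^\beta\varepsilon_N/2$ with probability $1-O(T^{-2\beta})$.
3. For $k=tK$ with $1/T\le t\le T$, use (10), Lemma 7 and a union bound over $k$. Since $\theta B=(1-\mu)b$, (8) gives error at least $(1-\delta-o(1))\mathcal C(b)\varepsilon_N$ with probability tending to one.
4. For $k>TK$, (7) gives error at least $c\sqrt T\varepsilon_N$ with probability tending to one.

Let $p\to\infty$, then $T\to\infty$, and then $\delta\downarrow0$. ∎

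## 7 Proofs of Auxiliary Lemmas

### 7.1 Proof of Lemma 1

Write $j_\varsigma(t)=t^{-\varsigma}J_\varsigma(t)$, where $J_\varsigma$ is the Bessel function. Then
$$\Phi(y)=(2\pi)^{-d/2}\int_0^\infty w(r)r^{d-1}j_{d/2-1}(r|y|)\,dr,\qquad\frac d{dr}\{r^{2\varsigma}j_\varsigma(r|y|)\}=r^{2\varsigma-1}j_{\varsigma-1}(r|y|).$$
Integrate by parts $\nu+2$ times. The first nonzero boundary terms are the jumps of $w^{(\nu)}$ times nonzero multiples of $j_{d/2+\nu}(\tau_j|y|)$. The remaining terms are $O(|y|^{a-d-1})$, because $w$ is constant near zero. The expansion $J_\varsigma(t)=\sqrt{2/(\pi t)}\{\cos(t-\vartheta_\varsigma)+O(1/t)\}$ proves (2).

Put $W(\xi)=w(|\xi|/k)$ and write $\eta(y)=\int\hat\eta(z)e^{iz\cdot y}dz$. The Schwartz function $\hat\eta$ has integral one, and all its higher moments vanish. The difference in (3) has Fourier multiplier
$$e_m=W(m)-\int W(m-uz)\hat\eta(z)\,dz .$$
We claim that, for every integer $l\ge1$,
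$$|e_m|\le C_l(u/k)^\nu(1+\delta_m/u)^{-l}.$$

For $\delta_m\le u$, this holds because the weak derivatives of $W$ of order $\nu$ are $O(k^{-\nu})$.

For $u<\delta_m\le2k$, subtract the Taylor polynomial of $W$ at $m$ of degree $\nu+l-1$. The remainder is $O((u|z|/k)^{\nu+l})$ when $u|z|<\delta_m$. It is $O((u/k)^\nu(1+|z|)^{\nu+l})$ everywhere. Integration against $|\hat\eta|$ gives the claim.

For $\delta_m>2k$, we have $W(m-uz)=0$ when $u|z|<\delta_m/2$, and the decay of $\hat\eta$ suffices.

Since $1\le u\le k$, counting lattice points in shells gives $\sum_m(1+\delta_m/u)^{-2d-2}\le Ck^{d-1}u$. With $l=d+3$, Cauchy–Schwarz yields
$$\sum_m|e_mg_m|\le C(u/k)^\nu(k^{d-1}u)^{1/2}\mathcal E_{k,u}(g),$$
which is (3). ∎

### 7.2 Proof of Lemma 2

We apply Lemma 1 to $v=\chi w$, whose only breakpoint is $\tau$. In this proof $\Phi$, $\vartheta$ and $\mathcal E$ refer to $v$.

It suffices to find a smooth even $G$, with $|G|\le1$ and the required parity, for which $T_k^vG$ obeys the stated lower bounds. Indeed, $T_k^\chi(W_kG-G)=T_k^vG+O(1)$, and $\Lambda(K)\to\infty$. We can then apply a smooth cutoff at scale $K$ that equals one on $[0.9\tau,2.2\tau]$ and is supported in $(0.6\tau,3.5\tau)$, and divide by a constant.

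*One wave.* Let $\ell\le1$ with $K\ell$ large. Put $\ell_1=\ell/8$ if $a>0$, and $\ell_1=(\ell/K)^{1/2}$ if $a=0$. Take $\psi$ as in Section 6.4 for these $\ell_1,\ell$, and set
$$g_\rho(y)=\psi(|y|)\cos(\tau\rho|y|-\vartheta).$$
Let $k,\rho\in[K,2K]$ with $|k-\rho|\le1/\ell$. Insert (2), multiply the cosines, and integrate the rapidly oscillating term by parts. For a constant $c'\ne0$, this gives
$$\int k^d\Phi(ky)g_\rho(y)\,dy=c'k^a\int t^{a-1}\psi(t)\cos(\tau(k-\rho)t)\,dt+O\Big(\frac{k^a}{K\ell_1}\int_{\ell_1}^\ell t^{a-1}dt\Big).$$
The cosine is at least $\cos1$, and $K\ell_1$ is large. Therefore
$$\Big|\int k^d\Phi(ky)g_\rho(y)\,dy\Big|\ge c\Lambda(K\ell).\tag{11}$$

For (a), take $G=g_K$, $u=1$ and $\ell$ a small constant. The error in (3) is at most $CK^a\ell^{d/2}$. Since $a<d/2$, this is less than half of (11) for small $\ell$ and large $K$.

*Many waves.* For (b), let $u=K^{1/(d+1)}$. Take $\ell=\kappa/u$ with $\kappa$ small if $a>0$, and $\ell=K^{-3/4}$ if $a=0$. Put $\rho_j=K+j/\ell$ for $0\le j\le K\ell$.

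Since $K\ell\le\kappa u^d$, we can choose $3/u$-separated points $x_j$ in $[\pi/8,3\pi/8]^d$. Define
$$G^0(x)=\sum_j\{g_{\rho_j}(x-x_j)+g_{\rho_j}(x+x_j)\},\qquad G(x)=G^0(x)\pm G^0(x+\pi e_1).$$
The sign sets the parity. The supports are disjoint, so $|G|\le1$.

Given $k\in[K,2K]$, choose $j$ with $|k-\rho_j|\le1/\ell$ and evaluate (3) at $x_j$. The integral involves only the wave centered at $x_j$, so (11) applies. It remains to bound the error in (3).

If $a=0$, that error is at most $Cu^{d/2}\|G\|_2\le C(u^dK\ell^{d+1})^{1/2}\le C$. The bound (11) is $c\log K$, and (b) follows.

If $a>0$, we use the identity, with $t=|y|$,
$$(\Delta+\omega^2)\{\phi(t)e^{i\omega t}\}=\Big\{\phi''+\frac{d-1}t\phi'+i\omega\Big(2\phi'+\frac{d-1}t\phi\Big)\Big\}e^{i\omega t}.$$
Applying it twice gives $\|(\Delta+\tau^2\rho^2)^2g_\rho\|_2\le C(K/\ell)^2\ell^{d/2}$. Also $||m|-\tau\rho|\le||m|^2-\tau^2\rho^2|/(\tau K)$. Parseval's identity therefore yields
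$$\sum_m\big(1+\ell\,||m|-\tau\rho|\big)^4|(g_\rho)_m|^2\le C\ell^d .$$
Since $\ell\le1/u$,
$$1+\tau\ell|k-\rho|\le(1+\delta_m/u)\big(1+\ell\,||m|-\tau\rho|\big).$$
It follows that
$$\mathcal E_{k,u}(g_\rho)\le C\ell^{d/2}(1+\tau\ell|k-\rho|)^{-2}.$$
The norm $\mathcal E_{k,u}$ is translation invariant, so summing over $j$ gives $\mathcal E_{k,u}(G)\le C\ell^{d/2}$. Hence
$$|T_k^vG(x_j)|\ge(c\kappa^a-C\kappa^{d/2})(K/u)^a,$$
with $c,C$ independent of $\kappa$. Since $a<d/2$ and $(K/u)^a=\Lambda_*(K)$, a small $\kappa$ proves (b). ∎

### 7.3 Proof of Lemma 3

Let $F$ be the Fejér operator with multiplier $\prod_j(1-|m_j|/p)_+$. As in CRZ, testing $\Sigma(g)$ on complex exponentials gives $\|Fg\|_\infty\le\|\Sigma(g)\|$.

For $|m_j|\le q$,
$$|m_j|/p=(q/p)\{1-(1-|m_j|/q)_+\}.$$
Fejér operators are contractions. So each of the $d$ factors of $F$ changes a polynomial with the stated spectrum by at most $2q/p$ times its norm. This gives $\|Fg\|_\infty\ge(1-2dq/p)\|g\|_\infty$ and the first claim. For the second,
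$$\|T_k^\zeta g\|_\infty\le2\|T_k^\zeta Fg\|_\infty\le C\|Fg\|_\infty .\qquad∎$$

### 7.4 Proof of Lemma 4

There are at most $K^2+1$ distinct functions $Z_k$ with $k\le K$. By Bernstein's inequality, each supremum is at most twice the maximum over a grid of $CK^d$ points. For each value $Z_k(x)$, (5) gives $\|Q\|+\|Q\|_F^2\le CK^d/N$. By (6),
$$\mathbb P\Big\{|Z_k(x)|>C\big(\sqrt{tK^d/N}+tK^d/N\big)\Big\}\le2e^{-t},\qquad t>0.$$
A union bound and integration finish the proof. ∎

### 7.5 Proof of Lemma 5

Let $y$ range over the $J=(2q+1)^d$ points of $\frac{2\pi}{2q+1}\mathbb Z^d$ in $\mathbb T^d$, and set
$$h_y(x)=\frac hJ\sum_{|m|_\infty\le q}\cos(m\cdot y)\cos(m\cdot x).$$
Clearly $\|h_y\|_\infty\le h$. Discrete orthogonality gives
$$h_y(y)\ge h/2,\qquad\Big\|\sum_yt_yh_y\Big\|_2^2\le\frac{h^2}J|t|^2,\qquad\sum_yh_y(x)^2\le h^2 .$$

Put $E_y=\Sigma^{-1/2}\Sigma(h_y)\Sigma^{-1/2}$, $\Gamma_{yz}=n\operatorname{tr}(E_yE_z)$ and $L=\frac14\log J$. For real $g$ we have $n\|\Sigma(g)\|_F^2\le N\|g\|_2^2$ and $\Sigma(g)^2\preceq\Sigma(g^2)$. Hence, when the constant in $h$ is small,
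$$\|\Gamma\|\le L,\qquad\Big\|\sum_yE_y^2\Big\|\le1/4 .$$

The likelihood ratios $\mathcal L_y=d\mathbb P_{f+h_y}/d\mathbb P_f$ satisfy
$$\mathbb E_f\mathcal L_y\mathcal L_z=\det(I-E_yE_z)^{-n/2}\le e^{v_{yz}/2},\qquad v_{yz}=|\Gamma_{yz}|+n\|E_yE_z\|_F^2\le2L .$$
Moreover, $\sum_{y,z}|\Gamma_{yz}|\le J^{3/2}L$, and
$$n\sum_{y,z}\|E_yE_z\|_F^2=n\operatorname{tr}\Big[\Big(\sum_yE_y^2\Big)^2\Big]\le\operatorname{tr}\Gamma\le JL .$$
The $\chi^2$ divergence of the mixture from $\mathbb P_f$ is therefore at most
$$J^{-2}\sum_{y,z}(e^{v_{yz}/2}-1)\le Le^LJ^{-1/2}\to0 .\qquad∎$$

### 7.6 Proof of Lemma 6

We use Zygmund's theorem (2002, Chapter VII): if $A$ is real and periodic with $|A|\le1$, then its conjugate function satisfies $\int e^{c|\tilde A|}\le C_c$ for $c<\pi/2$. Taking real parts in finitely many directions extends this to complex $A$. Averaging over $k$ by Bessel's inequality is an idea from strong summability; see Totik (1980) for exponential estimates of that kind.

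*Reduction to a conjugate function.* Let $q=\lfloor\kappa k_1\rfloor$, with $\kappa<1/4$ small. Let $F_q$ be the Fejér kernel with coefficients $(1-|m|/q)_+$. For $k_1\le k\le2k_1$, define
$$A_k(x)=\frac1\pi\int_{\mathbb T}F_q(x-y)e^{-iky}f^{(\gamma)}(y)\,dy .$$
For a suitable $x_0$,
$$|A_k(x)|=\frac1\pi\int_{\mathbb T}F_q(x-y)\sin(k(y-x_0))f^{(\gamma)}(y)\,dy .$$
Replace $F_q(x-y)$ by its value at the nearest point $y_j=x_0+\pi j/k$. These $2k$ values are nonnegative and sum to $2k$. Pairing $y_j+t/k$ with $y_j-t/k$, for $0\le t\le\pi/2$, bounds the new expression by $\pi Bk^{-\alpha}$.

The replacement changes the test function by $O(\kappa)$ in $L^1$. Neither test function has spectrum in $|m|\le k/2$; for the new one, this follows from $\sum_j(-1)^jF_q(x-y_j)e^{-imy_j}=0$. By Jackson's inequality, the change in the integral is $O(\kappa k^{-\alpha})$. Thus
$$\bar A_k=\frac{A_k}{(1+C\kappa)\pi Bk_1^{-\alpha}}\quad\text{satisfies}\quad|\bar A_k|\le1 .$$

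Let $P_+$ project on positive frequencies. Then
$$f-S_kf=\operatorname{Re}\{(ik)^{-\gamma}e^{ikx}P_+A_k\}+(f-Uf).$$
The multiplier of $U$ is one for $|m|\le k$, and $(|m|/k)^\gamma(1-(|m|-k)/q)_+$ otherwise. As a function of $m/k$ it is compactly supported and Lipschitz. So $U$ is bounded on $L^\infty$ by $C_\kappa$, and $\|f-Uf\|_\infty\le C_\kappa k^{-\beta}$.

Write $HA(x)=\pi^{-1}\,{\rm p.v.}\!\int_{|y|\le1}A(x-y)\,dy/y$. Then $|P_+A|\le|HA|/2+C\|A\|_\infty$. For $\kappa$ small in terms of $\delta$, we obtain
$$(1-\delta)D_k\le c|H\bar A_k|+C\qquad\text{for some }c<\pi/2 .$$
Zygmund's theorem proves the first assertion.

*Averaging over $k$.* Consider dyadic arcs $I$ with center $x_I$ and length $r\in[1/k_1,1]$. Split $H=H^r+H_r$ into the parts $|y|\le r$ and $r<|y|\le1$.

Apply Zygmund's theorem to the periodic extension of $\bar A_k$ from the tripled arc $3I$. This gives $\int_Ie^{c|H^r\bar A_k|}\le Cr$. Since $|\bar A_k'|\le k_1$, we also have $|H^r\bar A_k|\le\frac2\pi\log(k_1r)+C$. Therefore
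$$\int_Ie^{2c|H^r\bar A_k|}\le Ck_1r^2 .\tag{12}$$

Put $t_{k,I}=H_r\bar A_k(x_I)$. Subtracting from $f^{(\gamma)}$ a Jackson polynomial of degree at most $k_1/2$ changes none of the $A_k$. Consequently $t_{k,I}$ is the $k$-th Fourier coefficient of $y\mapsto(H_rF_q)(x_I-y)g(y)$, where $g$ is bounded by $C$ and does not depend on $k$. Bessel's inequality gives
$$\#\{k:|t_{k,I}|>1\}\le C\|H_rF_q\|_2^2\le C/r .\tag{13}$$

On $I$, the function $H_r\bar A_k$ differs from $t_{k,I}$ by $O(1)$. The values of $t_{k,I}$ for an arc and its parent differ by $O(1)$, and they are $O(1)$ for the longest arcs.

Fix $x$. If no arc containing $x$ has $|t_{k,I}|>1$, the shortest arc shows that $|H\bar A_k(x)|\le C$. Otherwise, the longest arc with $|t_{k,I}|>1$ has $|t_{k,I}|\le C$. In both cases,
$$e^{2c|H\bar A_k(x)|}\le C+C\sum_{I\ni x}1\{|t_{k,I}|>1\}\,e^{2c|H^{|I|}\bar A_k(x)|}.$$
Integrate in $x$ and sum over $k$. By (12) and (13), the result is at most $Ck_1+Ck_1\sum_I|I|\le Ck_1\log k_1$. ∎

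### 7.7 Proof of Lemma 7

Let $\varsigma^2=2M_0^2k/N$, and write $Z_k(y)/\varsigma=\xi^TQ_y\xi-\operatorname{tr}Q_y$. By (5), uniformly in $y\in Y$,
$$2\|Q_y\|_F^2\to1,\qquad\|Q_y\|\le K^{-\beta+o(1)} .$$
The large sieve inequality (Montgomery and Vaughan, 1973) gives $\sum_{|m|\le k}|\sum_yt_ye^{imy}|^2\le C(k+K)|t|^2$ for $1/K$-separated points. Hence $\|\sum_yt_yQ_y\|_F\le C|t|$.

Put $z=\sqrt{2(1-\delta)\mu\lambda}$ and
$$U=\Big\{\sum_{y\in Y}(Z_k(y)/\varsigma-z)_+^2\Big\}^{1/2}.$$
By (6), $\lambda^{-1}\log\mathbb E\exp(t\sqrt\lambda\,Z_k(y)/\varsigma)\to t^2/2$ for each real $t$. The Gärtner–Ellis theorem gives
$$\mathbb P\{Z_k(y)/\varsigma\ge z+1\}=K^{-(1-\delta)\mu+o(1)}.$$
This is uniform in $k$ and $y$, since it holds along every sequence. Thus $\mathbb EU^2\ge K^{\delta\mu+o(1)}$.

As a function of $\xi$, $U$ satisfies $|\nabla U|^2\le4\|\Gamma\|$ almost everywhere, where $\Gamma_{yy'}=\xi^TQ_yQ_{y'}\xi$. The large sieve bound gives $\|\mathbb E\Gamma\|\le C$. For fixed $r\ge2$, each centered entry of $\Gamma$ has $L^r$ norm at most $C_r\|Q_yQ_{y'}\|_F\le K^{-\beta+o(1)}$. Since $\mu<\beta$,
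$$(\mathbb E\|\Gamma\|^r)^{1/r}\le C+|Y|K^{-\beta+o(1)}=O(1).$$

The Gaussian inequality $\mathbb E|U-\mathbb EU|^r\le C_r\mathbb E|\nabla U|^r$ (Pisier, 1986) now shows that every centered moment of $U$ is bounded. Hence $\mathbb EU\ge K^{\delta\mu/3}$ for large $K$, and
$$\mathbb P(U=0)\le C_rK^{-r\delta\mu/3}.$$
Taking $r$ large completes the proof. ∎

## References

Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm (2026). arXiv:2612.19313.

Bochner, S. (1936). Summation of multiple Fourier series by spherical means. *Trans. Amer. Math. Soc.* **40**, 175–207.

Cai, T. T., Ren, Z. and Zhou, H. H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probab. Theory Related Fields* **156**, 101–143.

Kabanava, M. and Rauhut, H. (2017). Masked Toeplitz covariance estimation. arXiv:1709.09377.

Klockmann, K. and Krivobokova, T. (2024). Efficient nonparametric estimation of Toeplitz covariance matrices. *Biometrika* **111**. arXiv:2303.10018.

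Liflyand, E. R. (2006). Lebesgue constants of multiple Fourier series. *Online J. Anal. Comb.* **1**.

McMurry, T. L. and Politis, D. N. (2010). Banded and tapered estimates for autocovariance matrices and the linear process bootstrap. *J. Time Series Anal.* **31**, 471–482.

Men'shov, D. E. (1944). Sur les sommes partielles des séries de Fourier des fonctions continues. *Mat. Sbornik* **15**, 385–432.

Montgomery, H. L. and Vaughan, R. C. (1973). The large sieve. *Mathematika* **20**, 119–134.

Nikol'skii, S. M. (1945). Approximation of periodic functions by trigonometric polynomials. *Trudy Mat. Inst. Steklov.* **15**.

Oskolkov, K. I. (1972). Subsequences of Fourier sums of functions with a given modulus of continuity. *Math. USSR Sbornik* **17**, 441–465.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206**, 167–241.

Politis, D. N. and Romano, J. P. (1996). On flat-top kernel spectral density estimators for homogeneous random fields. *J. Statist. Plann. Inference* **51**, 41–53.

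Romero, J. L. and Speckbacher, M. (2021). Spectral-norm risk rates for multi-taper estimation of Gaussian processes. arXiv:2110.06625.

Totik, V. (1980). On the strong approximation of Fourier series. *Acta Math. Acad. Sci. Hungar.* **35**, 151–172.

Wu, W. B. and Pourahmadi, M. (2009). Banding sample autocovariance matrices of stationary processes. *Statist. Sinica* **19**, 1755–1768.

Xiao, L. and Bunea, F. (2014). On the theoretic and practical merits of the banding estimator for large covariance matrices. arXiv:1402.0844.

Zygmund, A. (2002). *Trigonometric Series*, 3rd ed. Cambridge University Press.
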